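\documentclass[11pt, onecolumn, technote]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Mutual Information and Conditional Mean Prediction Error: Exact Bounds for Non-Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of a noisy mechanism is usually much harder to obtain than the conditional mean and covariance of its output. Bowsher and Voliotis bounded it below by $\log(\nu^{-1/2})$, where $\nu$ is the normalised determinant of the covariance of the prediction error, provided that the conditional mean has a Gaussian distribution. We remove this restriction. In every dimension we find the exact infimum of the mutual information, given the covariance of the prediction error, the covariance of the conditional mean, and a lower bound on the entropy of the conditional mean. The formula is explicit and reduces to $\log(\nu^{-1/2})$ in the Gaussian case. It implies that Shannon's entropy power bound on mutual information, classically derived for independent additive noise, holds for arbitrary input-dependent noise with conditional mean zero. We determine the cases of equality and, for each distribution of the conditional mean, all matrices that may replace its covariance in the Gaussian bound. As applications we bound the capacity of channels whose mean response saturates, and prove that the small-noise approximation to capacity is a lower bound whenever the conditional variance is a concave function of the conditional mean.
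\end{abstract}

\section{Introduction}

Mutual information is the standard measure of how much the response of a noisy mechanism reveals about its input \cite{Shannon,CoverThomas}. In optical, neural and biochemical applications the conditional distribution of the response is seldom known in full. Its mean and covariance, however, can often be calculated from a model or estimated by regression \cite{MitraStark,Tkacik}. It is natural to ask how much information these moments guarantee.

Bowsher and Voliotis \cite[Theorem 5]{BV} answered this question for inputs $X$ under which the conditional mean $M=\E[Z|X]$ of the response $Z$ is Gaussian. They proved that $I(X;Z)\geq\log(\nu^{-1/2})$, where $\nu$ is the determinant of the covariance of the prediction error $Z-M$, divided by that of the covariance of $Z$. Their result belongs with the theorems on worst-case uncorrelated noise for a Gaussian signal \cite{MitraStark,Medard,HassibiHochwald}. The Gaussian assumption is a serious restriction. No input satisfies it when the mean response is bounded or positive, as it is for molecule or photon counts, and the inequality is false without it.

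For non-Gaussian $M$, two general approaches are available. The first estimates $M$ linearly from $Z$. This gives $\log(\nu^{-1/2})$ less the whole Kullback--Leibler divergence of $M$ from normality, a bound which is negative for weak signals (see \cite{Medard} for the argument and \cite{FosterGrassberger} for non-Gaussian marginals). The second transforms the input to normality and then uses its correlation with $Z$ \cite{FosterGrassberger,BV}. For scalar non-Gaussian $M$, this bound stays finite as the noise vanishes. The entropy power inequality gives a bound with neither defect \cite{Shannon}, but it requires the noise to be independent of the input. Entropy power inequalities for dependent variables \cite{Johnson,MMR,ArasCourtade} involve conditions or corrections that depend on the joint density, or a maximum over couplings. They concern the differential entropy of the sum, which is $-\infty$ for a discrete response.

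Here we show that independence is not needed for the entropy power bound on mutual information. The identity $\E[Z-M|X]=0$, which holds for every mechanism, is enough. More precisely, we obtain the exact extension of the Bowsher--Voliotis inequality to conditional means at any given divergence from normality.

As in \cite{BV}, we think of $X$ as a signal or treatment whose distribution may be chosen, and of the conditional distribution of $Z$ as fixed by the mechanism. The \emph{capacity} $C_{Z|X}$ is the supremum of $I(X;Z)$ over the allowed input distributions. Equations \ref{eq:BV} to \ref{eq:scalar} summarise the earlier bounds and our central result.

\section{Setup and Notation}

Throughout, $X$ is a random vector and $Z$ is a square-integrable random vector in $\R^d$. We assume neither a density for $(X,Z)$, nor smoothness or invertibility of $x\mapsto\E[Z|X=x]$. Writing $\V$ for a covariance matrix, we put
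\[
M=\E[Z|X],\qquad K=\V[M],\qquad \Sigma=\V[Z-M]=\E\{\V[Z|X]\},
\]
and we take $\Sigma$ to be non-singular. Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $\Sigma^{-1}K$, which are signal-to-noise ratios. With $\nu=\det\Sigma/\det\V[Z]$ and $\V[Z]=K+\Sigma$, the result of \cite{BV} reads
\begin{equation}
I(X;Z)\geq\log(\nu^{-1/2})=\frac12\sum_{i=1}^d\log(1+\lambda_i)\qquad\text{for Gaussian }M.
\label{eq:BV}
\end{equation}

Logarithms are natural, $\Id$ is an identity matrix, and $\phi$ and $\Phi$ are the standard normal density and distribution function. We write $H$ for discrete entropy and $h$ for differential entropy, with $h=-\infty$ when there is no density. For a vector $U$ in $\R^k$ with finite, non-singular covariance, the \emph{entropy power} and the \emph{non-Gaussianity} are
\[
N(U)=\frac{e^{2h(U)/k}}{2\pi e},\qquad \Delta(U)=\frac12\log\det(2\pi e\V[U])-h(U).
\]
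The latter is the Kullback--Leibler divergence of $U$ from the Gaussian with the same mean and covariance. By the data processing inequality, $\Delta(AU)\leq\Delta(U)$ for every matrix $A$ of full row rank. In particular, $h(AU)$ is finite whenever $h(U)$ is. We abbreviate $(U_1,\dots,U_i)$ to $U_{\leq i}$ and $(U_1,\dots,U_{i-1})$ to $U_{<i}$.

In this notation the linear estimation bound is
\begin{equation}
I(X;Z)\geq\log(\nu^{-1/2})-\Delta(M).
\label{eq:linear}
\end{equation}
Our central result (Theorem \ref{thm:main}) is that, whenever $h(M)$ is finite,
\begin{equation}
I(X;Z)\geq\frac12\sum_{i=1}^d\log\left(1+\min\{\lambda_i,\tau\}\right),
\qquad\text{where}\quad\frac12\sum_{i=1}^d\log^+\frac{\lambda_i}{\tau}=\Delta(M).
\label{eq:preview}
\end{equation}
Non-Gaussianity thus costs no more than capping the signal-to-noise ratios at a common level $\tau$. For a scalar response, Eq. \ref{eq:preview} becomes
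\begin{equation}
I(X;Z)\geq\frac12\log\left(1+\frac{N(\E[Z|X])}{\E\{\V[Z|X]\}}\right).
\label{eq:scalar}
\end{equation}

We shall use a standard variational inequality \cite{BarberAgakov}. Let $Y$ be square-integrable with finite entropy. Let $r(y|z)\geq0$ satisfy $\int r(y|z)\,dy\leq1$ for all $z$, with $\log r(Y|Z)$ integrable. Then
\begin{equation}
I(Y;Z)\geq h(Y)+\E\log r(Y|Z),
\label{eq:var}
\end{equation}
with equality only if $r$ is the conditional density of $Y$ given $Z$. Indeed, if $I(Y;Z)$ is finite then that conditional density $p(y|z)$ exists. The two sides then differ by $\E\log\{p(Y|Z)/r(Y|Z)\}$, to which Jensen's inequality applies.

\section{Lower bounds on mutual information}

Our first Lemma is the Shannon lower bound of rate distortion theory, applied to an arbitrary function of the input. It exploits the fact that the prediction error is uncorrelated with every such function.

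\begin{lem}
\label{lem:target}
Let $Y$ be a square-integrable function of $X$, with values in $\R^d$ and finite entropy. Then
\begin{equation}
I(X;Z)\geq h(Y)-\frac12\log\det\left\{2\pi e\left(\Sigma+\V[Y-M]\right)\right\}.
\label{eq:target}
\end{equation}
If equality holds, then $Y-Z$ is Gaussian and independent of $Z$.
\end{lem}
\begin{proof}
Since $Y-M$ is a function of $X$ and $\E[Z-M|X]=0$, we have $\V[Y-Z]=\Sigma+\V[Y-M]$. Let $\varphi$ be the Gaussian density with the mean and covariance of $Y-Z$. Now use $I(X;Z)\geq I(Y;Z)$, and Eq. \ref{eq:var} with $r(y|z)=\varphi(y-z)$.
\end{proof}

Our strategy is to choose a `pseudo-input' $Y$ that has much more entropy than $M$ but lies close to it in mean square. To do so we add to $M$ a Gaussian variable that is an \emph{increasing function of $M$}. For such a sum the square roots of the entropy powers are superadditive. The next Lemma states this in several dimensions, using the transformation of Rosenblatt and Knothe \cite{Rosenblatt,Knothe}. It is a form of the displacement concavity of entropy \cite{McCann}, and the same Jacobian estimate underlies Rioul's proof of the entropy power inequality \cite{Rioul}. We include a proof because we need the case of equality and wish to avoid regularity assumptions.

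\begin{lem}
\label{lem:transport}
Let $W$ be square-integrable in $\R^k$ with finite entropy, and let $F_i(\cdot|W_{<i})$ be the conditional distribution function of $W_i$. For $t_1,\dots,t_k>0$ put
\[
a_i=\frac{e^{h(W_i|W_{<i})}}{\sqrt{2\pi e}},\qquad G_i=\Phi^{-1}\{F_i(W_i|W_{<i})\},\qquad Y_i=W_i+t_iG_i.
\]
Then $G$ is standard Gaussian in $\R^k$. For each $i$, the vectors $Y_{\leq i}$ and $W_{\leq i}$ almost surely determine each other, and $\Phi(G_i)$ is the conditional distribution function of $Y_i$ given $Y_{<i}$, evaluated at $Y_i$. Furthermore,
\begin{equation}
h(Y)\geq\frac k2\log(2\pi e)+\sum_{i=1}^k\log(a_i+t_i).
\label{eq:transport}
\end{equation}
If equality holds, the conditional densities of $Y$ satisfy $\tilde p_i(Y_i|Y_{<i})=\phi(G_i)/(a_i+t_i)$ almost surely.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Combining the two Lemmas gives a bound in each coordinate system that whitens the prediction error.

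\begin{theorem}
\label{thm:triangular}
Let $A$ be a $k\times d$ matrix with $A\Sigma A^\T=\Id$, and suppose that $W=AM$ has finite entropy. Put $N_i=(2\pi e)^{-1}e^{2h(W_i|W_{<i})}$. Then
\begin{equation}
I(X;Z)\geq\frac12\sum_{i=1}^k\log(1+N_i).
\label{eq:triangular}
\end{equation}
If $k=d$ and equality holds, then $(M,Z)$ is jointly Gaussian.
\end{theorem}
\begin{proof}
The response $AZ$ has conditional mean $W$ and error covariance $\Id$. Take $Y$ as in Lemma \ref{lem:transport}, where $a_i^2=N_i$. Then $Y$ is a function of $X$ and $\V[Y-W]=\diag(t_i^2)$. By Eqs. \ref{eq:target} and \ref{eq:transport},
\[
I(X;Z)\geq I(X;AZ)\geq\frac12\sum_{i=1}^k\log\frac{(a_i+t_i)^2}{1+t_i^2}.
\]
The choice $t_i=1/a_i$ makes the $i$th fraction equal to $1+a_i^2$, which proves Eq. \ref{eq:triangular}. The case of equality is treated in the Appendix.
\end{proof}

To obtain a bound free of coordinates we use the following version of Weyl's majorisation lemma \cite{Weyl}.

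\begin{lem}
\label{lem:major}
Let $q_1\geq\dots\geq q_n>q_{n+1}=0$ and $N_1,\dots,N_n>0$. Suppose that $\prod_{i\leq k}N_i\geq\prod_{i\leq k}q_i$ for every $k\leq n$ with $q_k>q_{k+1}$. Then $\sum_{i\leq n}\log(1+N_i)\geq\sum_{i\leq n}\log(1+q_i)$.
\end{lem}
\begin{proof}
The function $s\mapsto\log(1+e^s)$ is convex, so
\begin{equation}
\log(1+u)-\log(1+v)\geq\frac{v}{1+v}\log\frac uv\qquad(u,v>0).
\label{eq:tangent}
\end{equation}
With $c_i=q_i/(1+q_i)$, the difference between the two sums is therefore at least
\[
\sum_{i=1}^n c_i\log\frac{N_i}{q_i}=\sum_{k=1}^n(c_k-c_{k+1})\sum_{i\leq k}\log\frac{N_i}{q_i}\geq0.\qedhere
\]
\end{proof}

We can now determine exactly how much information is guaranteed at each level of non-Gaussianity.

\begin{theorem}
\label{thm:main}
Fix positive definite $d\times d$ matrices $K$ and $\Sigma$, and $0\leq\delta<\infty$. Let $\tau\in(0,\lambda_1]$ be the unique solution of $\sum_i\log^+(\lambda_i/\tau)=2\delta$, and put $q_i=\min\{\lambda_i,\tau\}$. Over all pairs $(X,Z)$ with $\V[M]=K$, $\V[Z-M]=\Sigma$ and $\Delta(M)\leq\delta$,
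\begin{equation}
\inf I(X;Z)=\frac12\sum_{i=1}^d\log(1+q_i).
\label{eq:main}
\end{equation}
For $\delta>0$ the infimum is not attained. For $\delta=0$ it equals $\log(\nu^{-1/2})$, and it is attained if and only if $(M,Z)$ is jointly Gaussian and $Z$ is conditionally independent of $X$ given $M$.
\end{theorem}
\begin{proof}
An invertible linear transformation of $Z$ changes none of $I(X;Z)$, $\Delta(M)$ and the $\lambda_i$. We may therefore assume that $\Sigma=\Id$ and $K=\diag(\lambda_i)$.

For the lower bound, apply Theorem \ref{thm:triangular} with $A=\Id$. By the chain rule for entropy, and since $\Delta(M_{\leq k})\leq\Delta(M)\leq\delta$,
\begin{equation}
\prod_{i\leq k}N_i=\frac{e^{2h(M_{\leq k})}}{(2\pi e)^k}=e^{-2\Delta(M_{\leq k})}\prod_{i\leq k}\lambda_i\geq e^{-2\delta}\prod_{i\leq k}\lambda_i.
\label{eq:products}
\end{equation}
Put $q_{d+1}=0$ and suppose that $q_k>q_{k+1}$. Then either $k=d$ or $\lambda_{k+1}<\tau$. In both cases every index with $\lambda_i>\tau$ is at most $k$, so the right-hand side of Eq. \ref{eq:products} equals $\prod_{i\leq k}q_i$. Lemma \ref{lem:major} now gives
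\begin{equation}
I(X;Z)\geq\frac12\sum_i\log(1+N_i)\geq\frac12\sum_i\log(1+q_i).
\label{eq:chain}
\end{equation}

To see that this cannot be improved, let $Q=\diag(q_i)$. Let $\xi_1,\xi_2,\xi_3$ be standard Gaussian vectors and let $S$ be a Bernoulli variable with mean $\epsilon$, all independent. Put
\[
X=Q^{1/2}\xi_1+\epsilon^{-1/2}S\,(K-Q)^{1/2}\xi_2,\qquad Z=X+\xi_3.
\]
Then $M=X$, $\V[M]=K$ and $\V[Z-M]=\Id$. Since $h(M)\geq h(Q^{1/2}\xi_1)$, we also have $\Delta(M)\leq\frac12\log(\det K/\det Q)=\delta$. Finally, $I(X;Z)$ is at most
\[
H(S)+I(X;Z|S)=H(S)+\frac{1-\epsilon}2\sum_i\log(1+q_i)+\frac\epsilon2\sum_i\log\left(1+q_i+\frac{\lambda_i-q_i}\epsilon\right),
\]
which tends to the right-hand side of Eq. \ref{eq:main} as $\epsilon\rightarrow0$.

If the infimum is attained, then equality holds throughout Eq. \ref{eq:chain}, and $(M,Z)$ is jointly Gaussian by Theorem \ref{thm:triangular}. For any jointly Gaussian $(M,Z)$,
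\[
I(X;Z)=I(M;Z)+I(X;Z|M)=\frac12\sum_i\log(1+\lambda_i)+I(X;Z|M).
\]
This equals the infimum precisely when $\delta=0$ and $I(X;Z|M)=0$.
\end{proof}

The case $\delta=0$ is the theorem of \cite{BV}, without its regularity assumptions and with all cases of equality identified. Taking $\delta=\Delta(M)$ gives Eq. \ref{eq:preview}, which has three simple consequences.

\begin{cor}
\label{cor:simple}
If $h(M)$ is finite, then
\begin{align}
I(X;Z)&\geq\frac d2\log\left(1+\frac{N(M)}{(\det\Sigma)^{1/d}}\right),\label{eq:epi}\\
I(X;Z)&\geq\log(\nu^{-1/2})-\frac{\lambda_1}{1+\lambda_1}\,\Delta(M),\label{eq:additive}\\
I(X;Z)&\geq e^{-2\Delta(M)}\log(\nu^{-1/2}).\label{eq:mult}
\end{align}
\end{cor}
\begin{proof}
Take $\delta=\Delta(M)$, so that $q_i\leq\lambda_i$ and $\prod_iq_i=e^{-2\delta}\prod_i\lambda_i=N(M)^d/\det\Sigma$. Eq. \ref{eq:epi} follows from Jensen's inequality for $\log(1+e^s)$. Eq. \ref{eq:additive} follows by summing Eq. \ref{eq:tangent} with $u=q_i$ and $v=\lambda_i$. For Eq. \ref{eq:mult}, use $q_i\geq e^{-2\delta}\lambda_i$ and the inequality $\log(1+cx)\geq c\log(1+x)$, valid for $0\leq c\leq1$ and $x\geq0$.
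\end{proof}

We now compare these bounds with earlier ones. Eq. \ref{eq:additive} shows that Theorem \ref{thm:main} is strictly stronger than Eq. \ref{eq:linear} for every non-Gaussian $M$ of finite entropy. Our bound is also always positive. When $Z-M$ is independent of $X$, Eq. \ref{eq:epi} is the classical consequence of the entropy power inequality \cite{Shannon,CoverThomas}. Refinements of that inequality under a covariance constraint are known for independent Gaussian noise \cite{LiuViswanath}. What is new here is that the noise may depend on the input in any way.

\begin{rem}
The proofs of Eqs. \ref{eq:BV} and \ref{eq:linear} use only that the noise is uncorrelated with the signal. No such argument can give Eq. \ref{eq:scalar}. Let $\xi$ be standard normal, and let $U$ be independent of $\xi$, equal to each of $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ and to zero otherwise. Take the signal $X=\xi+U$ and the response $Z=2U$. The noise $Z-X=U-\xi$ is uncorrelated with $X$ and has variance $2$, while $N(X)\geq1$. Nevertheless, $I(X;Z)\leq H(U)\rightarrow0$ as $\epsilon\rightarrow0$.
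\end{rem}

\begin{rem}
More can be said when more is known about the distribution of $M$. Let $d=1$, and let $G$ be the increasing transformation of $M$ to a standard normal. Lemmas \ref{lem:target} and \ref{lem:transport}, with $Y=sM+tG$, give
\[
I(X;Z)\geq\sup_{s,t>0}\frac12\log\frac{\{sN(M)^{1/2}+t\}^2}{\Sigma+\V[(s-1)M+tG]}.
\]
Optimising along the edge $t=0$ returns Eq. \ref{eq:linear}. The edge $s=0$ returns the correlation bound $-\frac12\log\{1-\mathrm{Corr}^2(G,Z)\}$ of \cite{FosterGrassberger,BV}, which can exceed Eq. \ref{eq:scalar} for weak signals. The line $s=1$ returns Eq. \ref{eq:scalar}. The supremum is therefore at least as large as all three. Bounds that regress the input on the response \cite[Theorem 7]{BV} are of a different kind, since they need a posterior mean that the conditional moments of $Z$ do not determine.
\end{rem}

\section{Replacing the covariance of the conditional mean}

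Eq. \ref{eq:BV} may be written as $I(X;Z)\geq\frac12\log\det(\Id+\Sigma^{-1}K)$. In this section we fix the distribution of $M$ and ask which matrices can take the place of $K$ for all mechanisms at once. It turns out that only additive Gaussian noise needs to be checked. We adopt the convention $\log0=-\infty$.

\begin{theorem}
\label{thm:matrices}
Let $U$ be any square-integrable random vector in $\R^d$, and let $Q$ be a positive semidefinite $d\times d$ matrix. The following are equivalent.

(1) Every pair $(X,Z)$ for which $M$ is distributed as $U$ satisfies
\begin{equation}
I(X;Z)\geq\frac12\log\det(\Id+\Sigma^{-1}Q).
\label{eq:Q}
\end{equation}

(2) Eq. \ref{eq:Q} holds when $X=U$ and $Z-X$ is a centred Gaussian vector independent of $X$, with any non-singular covariance $\Sigma$.

(3) $h(AU)\geq\frac12\log\det(2\pi eAQA^\T)$ for every $k\times d$ matrix $A$ of rank $k$, $1\leq k\leq d$.
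\end{theorem}
\begin{proof}
Clearly (1) implies (2).

Assume (2). Given $A$, append rows $A'$ to form an invertible matrix (no rows are needed if $k=d$). Choose the noise so that $AZ=AU+\sqrt\epsilon\,\xi$ and $A'Z=A'U+\sqrt s\,\xi'$, where $(\xi,\xi')$ is standard Gaussian and independent of $U$. Subadditivity of entropy and the Gaussian upper bound on $h(A'Z)$ give
\[
I(X;Z)\leq h(AU+\sqrt\epsilon\,\xi)-\frac k2\log(2\pi e\epsilon)+\frac12\log\det(\Id+s^{-1}\V[A'U]).
\]
As $s\rightarrow\infty$ the last term vanishes, and the right-hand side of Eq. \ref{eq:Q} tends to $\frac12\log\det(\Id+\epsilon^{-1}AQA^\T)$. Hence
\[
h(AU+\sqrt\epsilon\,\xi)\geq\frac12\log\det\{2\pi e(AQA^\T+\epsilon\,\Id)\}.
\]
For a square-integrable $V$ in $\R^k$, the quantity $\frac k2\log(2\pi)+\frac12\E|V|^2-h(V)$ is the divergence of $V$ from the standard Gaussian, which is lower semicontinuous under weak convergence. Therefore $\limsup_{\epsilon\rightarrow0}h(AU+\sqrt\epsilon\,\xi)\leq h(AU)$, and (3) follows.

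Assume (3), and let $q_1\geq\dots\geq q_n$ be the positive eigenvalues of $\Sigma^{-1}Q$. If there are none, Eq. \ref{eq:Q} is trivial. Otherwise, simultaneous diagonalisation gives an $n\times d$ matrix $A$ with $A\Sigma A^\T=\Id$ and $AQA^\T=\diag(q_i)$. By (3), $AM$ has finite entropy. Applying (3) to the first $k$ rows of $A$ gives $\prod_{i\leq k}N_i\geq\prod_{i\leq k}q_i$ for each $k\leq n$, in the notation of Theorem \ref{thm:triangular}. That Theorem and Lemma \ref{lem:major} yield (1).
\end{proof}

In particular, a non-singular $K$ can itself be used only when $M$ is Gaussian. For log-concave distributions, however, a fixed multiple of $K$ can always be used. The slicing theorem of Klartag and Lehec \cite{KlartagLehec}, in the entropy form of \cite{BobkovMadiman}, states that there is a universal $c>0$ such that
\begin{equation}
h(V)\geq\frac12\log\det(2\pi e\,c\,\V[V])
\label{eq:slicing}
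\end{equation}
for every $V$ with a log-concave density, in every dimension. Let $c_\star\leq1$ be the largest such constant.

\begin{cor}
\label{cor:logconcave}
If $M$ has a log-concave density, then in every dimension
\[
I(X;Z)\geq\frac12\sum_{i=1}^d\log(1+c_\star\lambda_i)\geq c_\star\log(\nu^{-1/2}).
\]
No larger universal constant is valid in the first inequality.
\end{cor}
\begin{proof}
Surjective linear images of log-concave densities are log-concave. Thus condition (3) holds with $Q=c\V[U]$ for all log-concave $U$ if and only if $c\leq c_\star$, and Theorem \ref{thm:matrices} applies. The second inequality follows as for Eq. \ref{eq:mult}.
\end{proof}

A recent preprint \cite{OpenAI} gives the sharp form $h(V)\geq k+\frac12\log\det\V[V]$ of Eq. \ref{eq:slicing} in $\R^k$, with equality for products of exponential distributions. This corresponds to $c_\star=e/(2\pi)\approx0.433$. Corollary \ref{cor:logconcave} does not depend on that value.

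\section{Applications}

We give two lower bounds on capacity for mechanisms whose conditional mean is bounded. The capacity bound of \cite{BV} does not apply to these, because no input makes $M$ Gaussian.

\subsection{Saturating responses}

Suppose that an allowed input makes $M$ uniform on a bounded set $\mathcal S\subset\R^d$ of positive volume. Evaluating $\Sigma$ under that input, Eq. \ref{eq:epi} gives
\begin{equation}
C_{Z|X}\geq\frac d2\log\left(1+\frac{\mathrm{vol}(\mathcal S)^{2/d}}{2\pi e(\det\Sigma)^{1/d}}\right).
\label{eq:volume}
\end{equation}
This is the usual volume bound for the additive Gaussian channel with constrained inputs (see, for example, \cite{MerhavShamai}). We have shown that it holds for every such mechanism, including those with discrete outputs.

\subsection{Signal-dependent noise}

Now let $d=1$, and suppose that the conditional variance is a function $w(M)$ of the conditional mean. A common approximation to capacity, derived for small Gaussian noise, is $\log\int\{2\pi e\,w(y)\}^{-1/2}dy$ \cite{BrunelNadal,Tkacik}. For channels $Z=M+\sqrt{w(M)}\,\xi$ with $\xi$ continuous and independent of $M$, Ghourchian et al.\ \cite[Theorem 3]{Ghourchian} proved a lower bound of this form, assuming that the channel density integrates to at most one over the input. They verified the assumption for Gaussian $\xi$ and linear $w$. We show that the Gaussian kernel has this property for every concave $w$. Using that kernel in Eq. \ref{eq:var} then removes any assumption on the shape of the noise.

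\begin{lem}
\label{lem:kernel}
Let $w$ be positive and concave on an open interval $J$. Then for every $z\in\R$,
\[
\int_J\frac1{\sqrt{2\pi w(y)}}\exp\left\{-\frac{(y-z)^2}{2w(y)}\right\}dy\leq1.
\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}
\label{thm:concave}
Let $d=1$ and let $w$ be positive and concave on an open interval $J$. Suppose that $M\in J$ and $\V[Z|X]\leq w(M)$ almost surely, that $h(M)$ is finite, and that $\log w(M)$ is integrable. Then
\begin{equation}
I(X;Z)\geq h(M)-\frac12\E\log\{2\pi e\,w(M)\}.
\label{eq:concave}
\end{equation}
In particular, suppose that $J$ is bounded, and that under some allowed input $M$ has density proportional to $w^{-1/2}$ on $J$ and $\V[Z|X]\leq w(M)$. Then
\begin{equation}
C_{Z|X}\geq\log\int_J\frac{dy}{\sqrt{2\pi e\,w(y)}}.
\label{eq:jeffreys}
\end{equation}
\end{theorem}
\begin{proof}
Apply Eq. \ref{eq:var} with $Y=M$, taking $r(y|z)$ to be the integrand of Lemma \ref{lem:kernel} on $J$ and zero elsewhere. Since $\E\{(Z-M)^2/w(M)\}\leq1$, this gives Eq. \ref{eq:concave}.

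If $J$ is bounded, concavity implies that $w$ is bounded above, and is bounded below by a positive multiple of the distance to the boundary of $J$. Hence $L=\int_Jw^{-1/2}$ and $\int_Jw^{-1/2}|\log w|$ are finite. Under the stated input $h(M)=\log L+\frac12\E\log w(M)$, and Eq. \ref{eq:jeffreys} follows.
\end{proof}

For example, let the mean response range freely over $(0,P)$, with conditional variance at most $b$ times the mean. Then $C_{Z|X}\geq\frac12\log\{2P/(\pi eb)\}$. For $b=1$, this differs by $o(1)$ from the capacity of the peak-limited Poisson channel as $P\rightarrow\infty$ \cite{LapidothMoser}. The constant in Eq. \ref{eq:jeffreys} is therefore the best possible.

Concavity cannot simply be dropped. Let $X$ take values in $(1,2^n)$. With probability $\frac12$, independently of $X$, put $Z=0$. Otherwise, round $2X$ at random and without bias to a neighbouring power of two. Then $M=X$ and $0\leq Z\leq4X$, so $\V[Z|X]\leq4M^2$. With $w(y)=4y^2$, the right-hand side of Eq. \ref{eq:jeffreys} is $\log n+O(1)$. But the output is erased half the time and otherwise takes at most $n+1$ values, so $C_{Z|X}\leq\frac12\log(n+1)$.

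\section{Appendix}
\subsection{Additional proofs}

\begin{proof}
(Lemma \ref{lem:transport}.) Fix $i$ and condition on $W_{<i}$. Write $p$ and $F$ for the conditional density and distribution function of $W_i$, and drop the subscripts from $a_i$ and $t_i$. As $F$ is continuous, $G_i$ is conditionally standard normal. Since $G_{<i}$ is a function of $W_{<i}$, the vector $G$ is standard Gaussian.

The open interval $D=\{w:0<F(w)<1\}$ carries all the conditional mass. On $D$, the function $g=\Phi^{-1}\circ F$ is non-decreasing and locally absolutely continuous, with $g'=p/\phi(g)$ almost everywhere. It tends to $-\infty$ and $+\infty$ at the two ends. Hence $y(w)=w+tg(w)$ is a strictly increasing, locally absolutely continuous bijection from $D$ to $\R$. By induction on $i$, the vectors $Y_{\leq i}$ and $W_{\leq i}$ determine each other. The conditional distribution function of $Y_i$ at $y(w)$ is $F(w)=\Phi\{g(w)\}$, as claimed.

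By change of variables, $Y_i$ has the conditional density $\tilde p$ defined by $\tilde p\{y(w)\}=p(w)/[1+tp(w)/\phi\{g(w)\}]$. With $\alpha=a/(a+t)$, we therefore have almost surely
\begin{equation}
\frac1{\tilde p(Y_i)}=\frac1{p(W_i)}+\frac t{\phi(G_i)}=(a+t)\left\{\frac\alpha{a\,p(W_i)}+\frac{1-\alpha}{\phi(G_i)}\right\}.
\label{eq:harmonic}
\end{equation}
Now take logarithms and unconditional expectations. The variable $\log p(W_i)$ is integrable, because $W_{\leq i}$ and $W_{<i}$ have finite entropies and second moments. So is $\log\phi(G_i)$, and hence so is $\log\tilde p(Y_i)$, by Eq. \ref{eq:harmonic}. Both $-\log\{a\,p(W_i)\}$ and $-\log\phi(G_i)$ have expectation $\frac12\log(2\pi e)$. Concavity of the logarithm thus gives
\[
h(Y_i|Y_{<i})\geq\log(a+t)+\frac12\log(2\pi e).
\]
Summing over $i$ proves Eq. \ref{eq:transport}. By strict concavity, equality requires $a\,p(W_i)=\phi(G_i)$ almost surely for each $i$. Eq. \ref{eq:harmonic} then gives $\tilde p(Y_i)=\phi(G_i)/(a+t)$.
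\end{proof}

\begin{proof}
(Equality in Theorem \ref{thm:triangular}.) Since $k=d$, we may take $A=\Sigma=\Id$ and $W=M$. Equality in Eq. \ref{eq:triangular} forces equality in both Lemmas \ref{lem:target} and \ref{lem:transport}, with $t_i=1/a_i$.

By Lemma \ref{lem:target}, $\xi=Y-Z$ is Gaussian and independent of $Z$. It has mean zero and covariance $\Gamma=\diag(1+t_i^2)$. Writing $\varphi$ for its density, $Y$ has the smooth, positive density $\tilde p(y)=\E\varphi(y-Z)$. Differentiation gives Tweedie's formula,
\[
\nabla\log\tilde p(Y)=-\Gamma^{-1}\E[Y-Z|Y].
\]
Since $Y$ and $M$ determine each other, $\E[Z|Y]=\E[Z|M]=M$. Therefore
\[
\partial_j\log\tilde p(Y)=-\frac{t_jG_j}{1+t_j^2}\qquad\text{almost surely.}
\]
The right-hand side is a function of $Y_{\leq j}$. As $\tilde p$ is smooth and positive, it follows that $\partial_l\partial_j\log\tilde p=0$ everywhere for $l>j$. Hence $\tilde p$ is a product of smooth, positive, univariate densities $\tilde p_j$.

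Let $\tilde F_j$ be the corresponding distribution functions. By Lemma \ref{lem:transport}, $G_j=g_j(Y_j)$ with $g_j=\Phi^{-1}\circ\tilde F_j$. The equality case of that Lemma gives $g_j'=\tilde p_j/\phi(g_j)=1/(a_j+t_j)$, so each $g_j$ is affine. Consequently $Y$ is Gaussian, and $M_j=Y_j-t_jG_j$ is an affine function of $Y$.

The characteristic function of $Z$ is the quotient of those of $Y$ and $\xi$, so $Z$ is Gaussian. Thus $(Z,\xi)$ is jointly Gaussian, and so is its affine image $(M,Z)$.
\end{proof}

\begin{proof}
(Lemma \ref{lem:kernel}.) By monotone convergence, it is enough to bound the integral $R(z)$ over a compact interval $[\alpha,\beta]\subset J$ with $\alpha<\beta$. On this interval, mollification expresses $w$ as a uniform limit of smooth, positive, concave functions, so we may take $w$ to be smooth. If $z$ lies outside the interval, moving it to the nearer endpoint increases the integrand. Since $R$ is continuous, we may assume that $\alpha<z<\beta$, and by translation that $z=0$.

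Put $u(y)=y/\sqrt{w(y)}$. Then $u'=\kappa/\sqrt w$, where $\kappa(y)=1-yw'(y)/\{2w(y)\}$. Concavity gives $0<w(0)\leq w(y)-yw'(y)$, so $\kappa>\frac12$ and $u$ is strictly increasing. Substituting $s=u(y)$,
\begin{equation}
R(0)=\int_{u(\alpha)}^{u(\beta)}\frac{\phi(s)}{\kappa\{u^{-1}(s)\}}\,ds.
\label{eq:subst}
\end{equation}
We show that the weights $1/\kappa$ attached to $s$ and $-s$ sum to at most $2$, where a point outside the range of integration has weight zero.

Fix $s>0$. The set of $y\in[\alpha,\beta]$ with $|u(y)|\leq s$ is an interval $[y_-,y_+]$ with $y_-<0<y_+$. Let $\ell=y_+-y_-$. On this interval the function $f(y)=y^2-s^2w(y)$ satisfies $f\leq0$ and $f''\geq2$. At any zero of $f$ we have $f'(y)=2y\kappa(y)$.

If $s$ is in the range of integration, then $u(y_+)=s$ and $f(y_+)=0$. Taylor's theorem gives
\[
0\geq f(y_-)\geq-\ell f'(y_+)+\ell^2,
\]
so that $1/\kappa(y_+)\leq2y_+/\ell$. Likewise, if $-s$ is in the range, then $f(y_-)=0$ and $0\geq f(y_+)\geq\ell f'(y_-)+\ell^2$, so that $1/\kappa(y_-)\leq2|y_-|/\ell$. These two bounds sum to $2$. Eq. \ref{eq:subst} therefore gives $R(0)\leq2\int_0^\infty\phi(s)\,ds=1$.
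\end{proof}

\end{document}
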